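\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{thmtools,thm-restate}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ql}{\underline{q}}
\newcommand{\qu}{\overline{q}}

\title{\bf What Market Efficiency Implies for Extremes:\\ A Characterization of Efficient Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Efficient Market Hypothesis, abnormal returns are martingale differences. Extreme-value studies of efficiency work instead with the dependence between extremes after the margins have been standardized. We determine exactly what the hypothesis implies on that scale, for any number of assets and all lags, whenever returns have a finite moment of some order above one. For prescribed margins with regularly or slowly varying quantiles, a tail measure belongs to an efficient market if and only if it satisfies an explicit fairness condition. This condition is a martingale identity for heavy tails and a pair of inequalities for light tails. When the margins are unknown and arbitrary, the same conditions remain necessary and sufficient, with an exponent fixed by the number of finite moments. It follows that the Efficient Tail Hypothesis of Jiang, Richards, Huser and Bolin is neither necessary nor sufficient for a tail measure to be compatible with efficiency. We find the exact range of their directional tail dependence in efficient markets. We also obtain a sharp law that holds for all integrable margins: of the four tail dependence coefficients between a signal and the next return, any two sum to at most one.
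\end{abstract}

\noindent{\it Keywords:} directional tail dependence, market efficiency, martingale difference, regular variation, tail measure

\section{Introduction}\label{sec:intro}

Market efficiency is the principle that available information cannot be used to earn abnormal returns \citep{fama1970}. Its standard probabilistic form, which we call the Efficient Market Hypothesis (EMH), is that abnormal returns are martingale differences \citep{samuelson1965}. The hypothesis is most in doubt in the periods that follow very large price movements, so it is natural to examine it through the joint tails of returns.

Many tools describe how extremes follow one another. They include the extremogram \citep{davis2009}, the cross-quantilogram \citep{han2016}, the spectral tail process \citep{basrak2009,davis2018}, and recent directional coefficients \citep{das2026,garcin2026}. \citet{jiang2024} applied this approach to efficiency. They standardize both tails of every margin to a Pareto scale with index two. They then introduce the directional tail dependence $\lambda$, which compares the gains and losses that follow an extreme signal. Their Efficient Tail Hypothesis (ETH) states that $\lambda$ vanishes for all pairs. They reject it for China's futures market and read the rejection as a sign of inefficiency.

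Such a reading requires knowing which extremal dependence structures an efficient market can have. Standardization is nonlinear and does not preserve conditional means. It is known that signs can be predictable when means are not \citep{christoffersen2006}, and particular copula models that respect the EMH have been constructed \citep{cherubini2011}. Without the martingale constraint, every shift-invariant tail measure belongs to a stationary series \citep{janssen2019,dombry2018}; see \citet{embrechts2016} for a related compatibility problem. With the constraint, but with the dependence left free, \citet{strassen1965} characterized the possible marginal laws. To our knowledge, the extremal dependence structures compatible with the EMH have not been characterized.

We give such a characterization. Theorem~\ref{thm:given} treats prescribed margins, which may be heavy-tailed, light-tailed or bounded, may be asymmetric, and may differ between assets. It states that a tail measure belongs to an efficient market with exactly these margins if and only if each asset is \emph{fair} under it, in the sense of Definition~\ref{def:fair}. Theorem~\ref{thm:free} treats unknown margins, as in a rank-based analysis. It assumes no regularity of the marginal tails, and it shows that irregular margins produce no further tail measures. For returns with a moment of order above one, fairness is therefore everything that the EMH says about the tail measure.

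These results change the interpretation of the ETH. Among the margins covered by Theorem~\ref{thm:given}, efficiency forces $\lambda=0$ only when the two tails of the return have index exactly two and equal scale. For the indices reported by \citet{jiang2024} and equal scales, an efficient market can have any $\lambda$ between about $-0.30$ and $0.30$. Ranks can nevertheless refute the EMH. We identify the two inequalities that it imposes on the tail dependence coefficients of a pair, and we show that there are no others.

For margins with regularly varying tails, the necessity of fairness is a uniform integrability argument of the kind used for the marginal expected shortfall by \citet{cai2015}. We claim no novelty for that step. The main work lies in the converse, where an exact martingale with exact margins must be built from a purely asymptotic condition, and in the treatment of arbitrary margins. For the latter we average over scales at a critical exponent, an idea that goes back to \citet{patterson1976}.

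Section~\ref{sec:bg} recalls tail measures and directional tail dependence. Section~\ref{sec:meth} defines fairness and states the results. Section~\ref{sec:ex} gives examples, Section~\ref{sec:app} returns to the empirical findings of \citet{jiang2024}, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Multivariate extreme-value background}\label{sec:bg}

We write $\|\cdot\|$ for the maximum norm, $x^\pm=\max(\pm x,0)$, and $\bm z_{1:h}=(\bm z_1,\dots,\bm z_h)$. A \emph{test function} is a bounded Borel function on $(\R^p)^h$ that vanishes in a neighbourhood of the origin.

\begin{definition}[Efficient market]
A market is a strictly stationary sequence $\bm R_t=(R_{1,t},\dots,R_{p,t})$, $t\in\mathbb Z$, with continuous margins $F_1,\dots,F_p$. The first $d\le p$ coordinates are abnormal returns of assets, and the others are explanatory variables. The market is efficient if, for all $i\le d$, $R_{i,t}$ is integrable and $\E[R_{i,t}\mid \bm R_s,\ s<t]=0$.
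\end{definition}

Let $\mu(\dd y)=2|y|^{-3}\dd y$. Let $G$ be the restriction of $\mu$ to $\{|y|>\sqrt2\}$, which is a probability law; we also write $G$ for its distribution function. With $^\leftarrow$ denoting the generalized inverse, set
\[
Z_{i,t}=G^{\leftarrow}\{F_i(R_{i,t})\},\qquad Q_i=F_i^{\leftarrow}\circ G .
\]
Then $Q_i$ is nondecreasing, $R_{i,t}=Q_i(Z_{i,t})$ almost surely, and $\Pp(\pm Z_{i,t}>u)=u^{-2}$ for $u\ge\sqrt2$. Both marginal transformations of \citet{jiang2024} are asymptotically equivalent to this one, so they lead to the same limits below.

\begin{definition}[Balanced tail measure]
A balanced tail measure is a shift-invariant Borel measure $\nu$ on $(\R^p)^{\mathbb Z}$ such that $\nu(\{\bm 0\})=0$, $\nu(cA)=c^{-2}\nu(A)$ for $c>0$, and $\nu(z_{i,0}>1)=\nu(z_{i,0}<-1)=1$ for all $i$. A market has tail measure $\nu$ if, for every $h\ge1$ and every continuous test function $f$,
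\[
\lim_{u\to\infty}u^2\,\E f(\bm Z_{1:h}/u)=\int f(\bm z_{1:h})\,\nu(\dd\bm z).
\]
\end{definition}

The tail measure depends only on the copulas of the market. Its \emph{spectral tail process} $(\bm\Theta_t)$ has the law of $\bm z/\|\bm z_0\|$ under $\nu(\,\cdot\mid\|\bm z_0\|>1)$; see \citet{basrak2009} and \citet{dombry2018}.

Consider a signal $X=Z_{k,0}$ and a target $Y=Z_{i,1}$, and write $x=z_{k,0}$ and $y=z_{i,1}$. The directional tail dependence of \citet{jiang2024} is
\[
\lambda(X,Y)=\int\frac{x^+y}{x^2+y^2}\,\one\{x^2+y^2>1\}\,\dd\nu .
\]
The ETH requires it to vanish for all pairs, and also with $-X$ in place of $X$. By homogeneity, the image of $\nu$ on $\{x>0\}$ under $(x,y/x)$ is the product of $2x^{-3}\dd x$ and the law of a random variable $V$. We call $V$ the \emph{response} to the signal. Integrating out $x$ gives
\begin{equation}\label{eq:V}
\lambda(X,Y)=\E V,\qquad \E(V^\pm)^2=\nu(x>0,\ \pm y>1)\le1 .
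\end{equation}

\section{Methodology}\label{sec:meth}

Sections~\ref{sec:types} and~\ref{sec:fair} introduce marginal types and fairness. Sections~\ref{sec:given} and~\ref{sec:free} contain the two characterizations. Sections~\ref{sec:dtd} and~\ref{sec:chi} derive their consequences for pairwise measures of dependence.

\subsection{Marginal types}\label{sec:types}

Let $F$ be continuous with mean zero, let $Q=F^\leftarrow\circ G$, and put $s(u)=Q(u)-Q(-u)$. For large $u$ we have $Q(-u)<0<Q(u)$, so $s(u)$ measures the size of an extreme return at level $u$. Given $\alpha\in(1,\infty]$ and $a\in[0,1]$, we write throughout $\beta=2/\alpha\in[0,2)$, $b=1-a$, and
\[
q(y)=\begin{cases}a\,y^{\beta},& y>0,\\ -b\,|y|^{\beta},& y<0.\end{cases}
\]

\begin{definition}[Type]
The margin $F$ has type $(\alpha,a)$ if $Q(uy)/s(u)\to q(y)$ as $u\to\infty$, for every $y\ne0$.
\end{definition}

By monotonicity, this convergence is uniform on compact subsets of $\R\setminus\{0\}$. If $\Pp(\pm R>x)\sim c_\pm x^{-\alpha}$, then the type is $(\alpha,a)$ with $a/b=(c_+/c_-)^{1/\alpha}$. If the two tails have different indices, then $\alpha$ is the smaller one and $a\in\{0,1\}$. Centred Gaussian, Laplace, lognormal and bounded laws have $\alpha=\infty$. Every type occurs: take the centred law of $q(Z)\log|Z|+\arctan Z$ with $Z\sim G$.

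A margin need not have a type, but it always has a \emph{moment index}, namely $\sup\{m>0:\int|x|^m\dd F<\infty\}$. A margin of type $(\alpha,a)$ has moment index $\alpha$.

\subsection{Fair tails}\label{sec:fair}

Let $\ql(y)=q(y-)$ and $\qu(y)=q(y+)$ be the one-sided limits of $q$. If $\alpha<\infty$, both equal $q$, with $q(0)=0$. If $\alpha=\infty$, then $\ql(y)=\one\{y>0\}-b$ and $\qu(y)=a-\one\{y<0\}$.

\begin{definition}[Fairness]\label{def:fair}
Asset $i$ is $(\alpha,a)$-fair under $\nu$ if, for every $h\ge1$ and every test function $f\ge0$,
\begin{equation}\label{eq:fair}
\int f(\bm z_{1:h})\,\ql(z_{i,h+1})\,\dd\nu\;\le\;0\;\le\;\int f(\bm z_{1:h})\,\qu(z_{i,h+1})\,\dd\nu .
\end{equation}
\end{definition}

The integrals are finite because $\beta<2$. They define measures in $\bm z_{1:h}$ that are finite away from the origin, so it suffices to check \eqref{eq:fair} for continuous $f$. For $\alpha<\infty$, fairness says that $q(z_{i,h+1})$ has conditional mean zero given any extreme history. For $\alpha=\infty$, it says that, given any extreme history, an extreme gain has probability at most $1-a$ and an extreme loss has probability at most $a$.

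\subsection{Efficient markets with prescribed margins}\label{sec:given}

Our first main result is the following (see Appendix~\ref{pf:given} for the proof).

\begin{restatable}[Prescribed margins]{theorem}{thmgiven}\label{thm:given}
Let $\nu$ be a balanced tail measure and let $F_1,\dots,F_p$ be continuous. Suppose that $F_i$ has mean zero and type $(\alpha_i,a_i)$ for each $i\le d$. There exists an efficient market with margins $F_1,\dots,F_p$ and tail measure $\nu$ if and only if each asset $i\le d$ is $(\alpha_i,a_i)$-fair under $\nu$. The market can then be chosen to be absolutely regular, and hence ergodic.
\end{restatable}

No Markov property or anti-clustering condition is imposed on $\nu$. Efficiency places no restriction on the first extreme after a calm period, since ordinary returns can offset its rare occurrence. It also imposes no joint restriction on different assets beyond the fairness of each.

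For heavy tails, fairness has two further forms (see Appendix~\ref{pf:heavy}).

\begin{restatable}[Heavy tails]{prop}{propheavy}\label{prop:heavy}
Consider a market, not necessarily efficient, with tail measure $\nu$. Suppose that $F_i$ has mean zero and type $(\alpha,a)$ with $\alpha<\infty$. The following are equivalent:
\begin{enumerate}
\item[(i)] asset $i$ is $(\alpha,a)$-fair under $\nu$;
\item[(ii)] $\E[q(\Theta_{i,t})\mid\bm\Theta_0,\dots,\bm\Theta_{t-1}]=0$ for all $t\ge1$;
\item[(iii)] $\E[f(\bm Z_{1:h}/u)R_{i,h+1}]=o\{u^{-2}s(u)\}$ as $u\to\infty$, for every $h$ and every continuous test function $f$.
\end{enumerate}
\end{restatable}

In (iii), $f$ is a trading position that is opened with probability of order $u^{-2}$. The condition says that its profit per trade is negligible compared with an extreme return. Together with Theorem~\ref{thm:given}, this gives an analogue for tails of the fundamental theorem of asset pricing. For heavy-tailed assets, no such strategy is profitable on the extreme scale exactly when some efficient market has the same margins and the same tail measure.

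\subsection{Efficient markets with unknown margins}\label{sec:free}

An analysis based on ranks knows nothing about the margins, whose tails may be very irregular. Our second main result covers all margins with moment index above one (see Appendix~\ref{pf:free}).

\begin{restatable}[Unknown margins]{theorem}{thmfree}\label{thm:free}
Let $\nu$ be a balanced tail measure and let $\alpha_1,\dots,\alpha_d\in(1,\infty]$. There exists an efficient market with tail measure $\nu$ whose assets have moment indices $\alpha_1,\dots,\alpha_d$ if and only if, for each $i\le d$, there is $a_i\in[0,1]$ such that asset $i$ is $(\alpha_i,a_i)$-fair under $\nu$.
\end{restatable}

Thus a tail measure that is compatible with efficiency for some such margins is also compatible with it for margins that have a type. The power function $q$ appears although nothing like a power law was assumed for the returns. It is forced by the homogeneity of $\nu$.

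\subsection{Directional tail dependence under efficiency}\label{sec:dtd}

Fix a mean-zero margin $F$ of type $(\alpha,a)$. Let $\mathcal L$ be the set of values of $\lambda(\pm Z_{k,0},Z_{1,1})$, over all signals and all efficient markets that have a tail measure and satisfy $F_1=F$. For $1<\alpha<\infty$, define
\begin{equation}\label{eq:lambdabar}
\bar\lambda(\alpha)=\max_{0<\pi\le1/2}\ \sqrt{\pi}\,\left|1-\Big(\frac{\pi}{1-\pi}\Big)^{\alpha/2-1}\right|,
\end{equation}
and put $\bar\lambda(\infty)=1/\sqrt2$. The next result is proved in Appendix~\ref{pf:range}.

\begin{restatable}[Range of $\lambda$]{prop}{proprange}\label{prop:range}
We have
\[
\mathcal L=\{\E V:\ \E(V^\pm)^2\le1,\ \E\ql(V)\le0\le\E\qu(V)\}.
\]
If $a=1/2$, then $\mathcal L=[-\bar\lambda(\alpha),\bar\lambda(\alpha)]$. If $a=0$, then $\mathcal L=[0,1]$, and if $a=1$, then $\mathcal L=[-1,0]$. Moreover, $\mathcal L=\{0\}$ if and only if $(\alpha,a)=(2,1/2)$.
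\end{restatable}

The ETH is therefore a consequence of the EMH only when the returns are already balanced with index two, so that standardization is asymptotically linear. For other heavy-tailed types, the quantity that efficiency forces to vanish is $\E q(V)$ rather than $\E V$.

\subsection{A law that holds for all margins}\label{sec:chi}

For a signal $X=Z_{k,0}$, a target $Y=Z_{i,1}$ with $i\le d$, and signs $\sigma,\sigma'\in\{+,-\}$, consider the tail dependence coefficients
\[
\chi_{\sigma\sigma'}=\lim_{u\to\infty}\Pp(\sigma'Y>u\mid\sigma X>u).
\]
In any market, the rows and columns of this $2\times2$ table sum to at most one, while a diagonal can sum to two. Efficiency bounds the diagonals and does nothing else (see Appendix~\ref{pf:chi}).

\begin{restatable}[Tail dependence coefficients]{prop}{propchi}\label{prop:chi}
In every efficient market in which the four limits exist,
\[
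\chi_{++}+\chi_{--}\le1\qquad\text{and}\qquad\chi_{+-}+\chi_{-+}\le1 .
\]
Conversely, any four nonnegative numbers of which every two sum to at most one are the coefficients of a pair in some efficient market.
\end{restatable}

The first inequality limits momentum in the extremes, and the second limits reversal. They need no moment beyond the first and no tail measure.

\section{Examples}\label{sec:ex}

The following examples are exact, so no simulation is needed.

\subsection{Efficient markets that violate the ETH}

Take Student margins with four degrees of freedom, which have type $(4,1/2)$. Suppose that after an extreme signal the asset gains four large units with probability $1/5$ and loses one with probability $4/5$. This is a fair bet. Standardization squares the two amounts, and the response can be taken to be $V=\sqrt5$ with probability $1/5$ and $V=-\sqrt5/16$ otherwise. By Theorem~\ref{thm:given} and Lemma~\ref{lem:pair}, there is an ergodic efficient market with this response. It has $\lambda=3\sqrt5/20\approx0.335$. Table~\ref{tab:range} gives the extreme values for other tail indices.

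\begin{table}[ht]
\centering
\caption{Largest $|\lambda|$ in an efficient market whose target has type $(\alpha,1/2)$, to two decimals. The last column includes Gaussian margins.}
\label{tab:range}
\begin{tabular}{lcccccccc}
\toprule
$\alpha$ & 1.5 & 2 & 2.5 & 3 & 3.6 & 4 & 5 & $\infty$\\
$\bar\lambda(\alpha)$ & 0.24 & 0 & 0.14 & 0.23 & 0.30 & 0.34 & 0.40 & 0.71\\
\bottomrule
\end{tabular}
\end{table}

In such a market, consider the sign-flip test of \citet{jiang2024} with their first estimator, known margins, and any fixed threshold that is high enough. By the ergodic theorem, the estimator converges to a nonzero limit. Given the data, its sign-flipped version has mean zero and variance at most $9/(4N)$, where $N$ is the number of exceedances. The test therefore rejects with probability tending to one, although the market is efficient.

\subsection{Tails that satisfy the ETH but exclude efficiency}

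Let $p=d=3$, and let $e_1,e_2$ be independent symmetric signs. Let $\nu$ be the sum over all time shifts of the image of $4r^{-3}\dd r$ under
\[
(z_{1,0},z_{2,0},z_{3,1})=r\,(e_1,e_2,e_1e_2),
\]
with all other entries equal to zero. By symmetry, every lagged $\lambda$ vanishes. Fairness of asset~3 requires $a=0$ on the event $\{z_{1,0}>1,z_{2,0}>1\}$, and $a=1$ on the event $\{z_{1,0}>1,z_{2,0}<-1\}$. By Theorem~\ref{thm:free}, no efficient market with moment indices above one has this tail measure.

\subsection{Ranks that determine the number of moments}

Let the response to a positive signal be $V=1$ with probability $1/5$ and $V=-1/16$ otherwise. Let the response to a negative signal be $-V$, and complete the tail measure as in Lemma~\ref{lem:pair}. For $\alpha<\infty$, fairness reads $16^\beta a=4b$ and $16^\beta b=4a$, which gives $\beta=1/2$. For $\alpha=\infty$, it would require $a,b\ge4/5$. By Theorem~\ref{thm:free}, if a market with this tail measure is efficient and has moment indices above one, then the target has moment index exactly four.

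\section{Application}\label{sec:app}

For 55 commodity futures, \citet{jiang2024} report average tail indices of $3.7$ for gains and $3.5$ for losses. Among their significant pairs, the largest reported value of $|\lambda|$ is $0.145$. Take type $(3.6,1/2)$ as a working description of these margins. Proposition~\ref{prop:range} then shows that efficient markets produce every $\lambda$ up to about $0.30$ in absolute value. So none of the reported values, taken alone, contradicts the EMH, even if it were known without sampling error.

This comparison uses average indices and equal tail scales, and an analysis of individual assets would use their own types. It does not show that the market is efficient. In particular, it does not concern the out-of-sample backtest of \citet{jiang2024}, which uses untransformed returns and is evidence of the kind described in Proposition~\ref{prop:heavy}(iii).

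Our results indicate which null hypotheses a tail-based test of efficiency should use. If the margins are estimated, the null is fairness, whose pairwise form for heavy tails is $a\,\E(V^+)^{2/\alpha}=b\,\E(V^-)^{2/\alpha}$. If only ranks are used, the null is fairness for some $(\alpha,a)$. If only the four tail dependence coefficients are used, the null consists of the two inequalities in Proposition~\ref{prop:chi}.

\section{Conclusion}\label{sec:concl}

We have characterized the tail measures of efficient markets, both for prescribed margins with a type and for unknown margins with a moment of order above one. In both cases the answer is the fairness condition \eqref{eq:fair}. It yields the exact range of directional tail dependence under the EMH, and the exact set of tail dependence coefficients of a pair.

Some questions remain open. Margins with moment index exactly one are covered only by Proposition~\ref{prop:chi}. For a prescribed margin without a type, Theorem~\ref{thm:free} gives a necessary condition, but we have not found a sufficient one. We have also not developed inference for the composite null hypotheses of Section~\ref{sec:app}.

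\appendix
\section{Proofs}\label{sec:proofs}

When a single asset $i$ is under consideration, we drop the index from $Q_i$, $s_i$, $a_i$, $b_i$, $\beta_i$ and $q_i$. We use repeatedly that $\ql(ry)=r^\beta\ql(y)$ and $\qu(ry)=r^\beta\qu(y)$ for all $r>0$ and $y\in\R$.

\subsection{Proof of Theorem~\ref{thm:given}}\label{pf:given}

\thmgiven*

Necessity follows from the next lemma. We state it for averages over the level $u$, because this is needed for Theorem~\ref{thm:free}.

\begin{lemma}\label{lem:avg}
Let a market have tail measure $\nu$, and let $F_i$ have mean zero. Let $W_k$ be measures on $[u_k,\infty)$, where $u_k\to\infty$. Suppose that, for some $(\alpha,a)$, $c<\infty$ and $\beta'<2$,
\begin{equation}\label{eq:W}
\int Q(uy)\,W_k(\dd u)\to q(y)\quad(y\neq0),\qquad\int s(uy)\,W_k(\dd u)\le c\,y^{\beta'}\quad(y\ge1,\ k\text{ large}).
\end{equation}
For a continuous test function $f\ge0$, put $\Delta(u)=u^2\E[f(\bm Z_{1:h}/u)R_{i,h+1}]$. Then
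\[
\int f\,\ql(z_{i,h+1})\,\dd\nu\le\liminf_{k}\int\Delta\,\dd W_k\le\limsup_{k}\int\Delta\,\dd W_k\le\int f\,\qu(z_{i,h+1})\,\dd\nu .
\]
In particular, if the market is efficient, then asset $i$ is $(\alpha,a)$-fair.
\end{lemma}

\begin{proof}
Write $y=z_{i,h+1}$ and $\nu_u=u^2\Pp(\bm Z_{1:h+1}/u\in\cdot)$, so that $\Delta(u)=\int fQ(uy)\,\dd\nu_u$. Fix an integer $N\geq1$. Let $[y]_N$ be the largest number of the form $(j+1/2)/N$, $j\in\mathbb Z$, that is strictly less than $y$. On $\{|y|\le N\}$ it takes finitely many values $g$, all nonzero and with $|g|\le N+1$. Put $B_g=\{|y|\le N,\ [y]_N=g\}$.

For large $u$, the law of $y$ under $\nu_u$ equals $\mu$ on $\{|y|>N\}$, and there $|Q(uy)|\le s(u|y|)$. Since $Q$ is nondecreasing,
\[
\Delta(u)\ge\sum_gQ(ug)\int_{B_g}f\,\dd\nu_u-4\|f\|_\infty\int_N^\infty s(uy)\,y^{-3}\,\dd y .
\]
By homogeneity, $\nu(y=x)=0$ for $x\ne0$. Hence $\int_{B_g}f\,\dd\nu_u\to\int_{B_g}f\,\dd\nu$ as $u\to\infty$. Also $|Q(ug)|\le s\{u(N+1)\}$ for large $u$, and the $W_k$-integrals of this bound are bounded in $k$. Integrating against $W_k$ and using \eqref{eq:W}, we obtain
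\[
\liminf_k\int\Delta\,\dd W_k\ge\int_{|y|\le N}f\,q([y]_N)\,\dd\nu-\frac{4c\|f\|_\infty}{2-\beta'}\,N^{\beta'-2}.
\]
As $N\to\infty$, we have $q([y]_N)\to\ql(y)$ for every $y$. Moreover $|q([y]_N)|\le(1+|y|)^\beta$, which is integrable with respect to $f\,\dd\nu$. Dominated convergence gives the first inequality. The last one is symmetric. In an efficient market $\Delta\equiv0$, which gives \eqref{eq:fair}.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:given}]
The function $s$ is regularly varying with index $\beta$. Fix $\beta'\in(\beta,2)$. Potter's bound \citep[Theorem~1.5.6]{bingham1987} gives $s(uy)\le2y^{\beta'}s(u)$ for all $y\ge1$ and all large $u$. Thus \eqref{eq:W} holds when $W_k$ is a point mass of size $1/s(u_k)$ at $u_k$, for any $u_k\to\infty$. Apply Lemma~\ref{lem:avg}.
\end{proof}

For sufficiency, assume that every asset is fair. We first build finite \emph{episodes} that follow $\nu$ closely and have exactly zero drift after their first step. We then mix episodes of increasing length over increasing levels, and fill the remaining time with independent observations.

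Fix $n\ge1$, and let $\nu_n$ be the image of $\nu$ under $\bm z\mapsto\bm z_{1:n}$, with the origin removed. For $\bm z_{1:n}\ne\bm0$, let $\tau$ be the first index with $\bm z_\tau\ne\bm0$, and put $r=\|\bm z_\tau\|$ and $\bm\theta=\bm z_{1:n}/r$. By homogeneity, the image of $\nu_n$ under $(r,\bm\theta)$ is $2r^{-3}\dd r\otimes H_n$. The measure $H_n$ has finite mass $m_n=\nu_n(r>1)\in[2,2pn]$, and
\begin{equation}\label{eq:Hn}
\int(\theta_{i,t}^\pm)^2\,\dd H_n=\nu(\pm z_{i,t}>1)=1\qquad(i\le p,\ t\le n).
\end{equation}
Under $\Pp_n$, let $\bm\theta$ have law $H_n/m_n$, and let $U_1,\dots,U_n$ be independent uniform variables, independent of $\bm\theta$. Put $\mathcal G_t=\sigma(\bm\theta_{1:t})$.

On $\{\tau<t\}$, both $r$ and $\bm\theta_{1:t-1}$ are functions of $\bm z_{1:t-1}$. We may therefore apply \eqref{eq:fair} with $f=\one\{\tau<t,\ r>1\}\,g(\bm\theta_{1:t-1})$, for any bounded $g\ge0$. Integrating out $r$ gives, for $i\le d$,
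\begin{equation}\label{eq:condfair}
\E_n[\ql(\theta_{i,t})\mid\mathcal G_{t-1}]\le0\le\E_n[\qu(\theta_{i,t})\mid\mathcal G_{t-1}]\qquad\text{on }\{\tau<t\}.
\end{equation}

\begin{lemma}[Episodes]\label{lem:episode}
Let $n\ge1$ and $\zeta\in(0,1)$. There are constants $M>1$ and $r_*>0$ and, for $r\ge r_*$, random vectors $\bm\xi_\tau,\dots,\bm\xi_n$ in $\R^p$ with the following properties. Each $\bm\xi_t$ is a measurable function of $(r,\bm\theta_{1:t},U_t)$, and:
\begin{enumerate}
\item[(a)] for $i\le d$, $\E_n[Q_i(\xi_{i,t})\mid\bm\theta_{1:t-1},U_{1:t-1}]=0$ on $\{\tau<t\}$;
\item[(b)] $m_n\Pp_n(\max_{\tau\le t\le n}\|\bm\xi_t-r\bm\theta_t\|>\zeta r)\le\zeta$;
\item[(c)] if $\phi,\psi\ge0$ are measurable and $\phi(r)\le\psi(y)$ whenever $r/M\le y\le Mr$, then, for all $i\le p$, $t\le n$ and Borel sets $A\subset\R$,
\[
m_n\int_{r_*}^\infty\phi(r)\,\Pp_n(\tau\le t,\ \xi_{i,t}\in A)\,2r^{-3}\dd r\le\int_A\psi(|y|)\,\mu(\dd y).
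\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\varepsilon=\zeta/(3npm_n)$ and $K=\min\{\zeta,(\varepsilon/m_n)^{1/2}\}$. We will choose $M\ge1/K$ and then $r_*$. We take $r_*$ at least so large that $Q_i(-y)<0<Q_i(y)$ for all $y\ge r_*/M$ and $i\le d$. All randomization at index $t$ is generated from $U_t$.

Consider an entry $(i,t)$ with $t\ge\tau$, and let $\eta=\theta_{i,t}\one\{1/M\le|\theta_{i,t}|\le M\}$. Toss a coin that succeeds with probability $1-\varepsilon$. Call the entry \emph{kept} if the coin succeeds and $\eta\ne0$. If $i>d$ or $t=\tau$, set $\xi_{i,t}=r\eta$ for a kept entry, and $\xi_{i,t}=Kr$ otherwise.

If $i\le d$ and $t>\tau$, use a regular conditional distribution to define
\[
D=(1-\varepsilon)\,\E_n[Q(r\eta)\one\{\eta\ne0\}\mid\mathcal G_{t-1}],\qquad\delta=\varepsilon+(1-\varepsilon)\,\Pp_n(\eta=0\mid\mathcal G_{t-1}).
\]
Here $D$ is the drift contributed by a kept entry, and $\delta$ is the conditional probability that the entry is not kept. Call the step \emph{regular} if
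\begin{equation}\label{eq:regular}
\delta\,Q(-Kr)\le-D\le\delta\,Q(Kr).
\end{equation}
At a regular step, set $\xi_{i,t}=r\eta$ if the entry is kept. Otherwise draw $\xi_{i,t}$ from the law on $\{-Kr,Kr\}$ under which $Q$ has mean $-D/\delta$. At an irregular step, ignore the coin and draw $\xi_{i,t}$ from the law on $\{-Kr,Kr\}$ under which $Q$ has mean zero. Property (a) holds by construction.

For (c), note that $\xi_{i,t}\neq0$. By symmetry we may take $A\subset(0,\infty)$. Then
\[
\Pp_n(\tau\le t,\ \xi_{i,t}\in A)\le(1-\varepsilon)\Pp_n(r\eta\in A)+\one\{Kr\in A\}.
\]
Substitute $y=r\eta$ in the first term and $y=Kr$ in the second. In both cases $r/M\le y\le Mr$. By \eqref{eq:Hn}, the left side of (c) is at most $\{(1-\varepsilon)+m_nK^2\}\int_A\psi\,\dd\mu$, and $m_nK^2\le\varepsilon$.

For (b), suppose that all coins succeed, all steps are regular, and $\eta=\theta_{i,t}$ for all entries. Then each $\xi_{i,t}$ differs from $r\theta_{i,t}$ by at most $Kr\le\zeta r$. Some coin fails with probability at most $np\varepsilon=\zeta/(3m_n)$. The probability that $\eta\ne\theta_{i,t}$ for some entry tends to zero as $M\to\infty$. It therefore suffices to show that, for each $i\le d$ and $t\le n$,
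\begin{equation}\label{eq:irregular}
\lim_{M\to\infty}\limsup_{r\to\infty}\Pp_n\{\tau<t\text{ and \eqref{eq:regular} fails}\}=0 .
\end{equation}
We treat the first inequality of \eqref{eq:regular}; the second is symmetric. We work on $\{\tau<t\}$.

If $b=0$, then $\ql\ge0$, with strict inequality on $(0,\infty)$. So \eqref{eq:condfair} forces $\theta_{i,t}\le0$ almost surely. Hence $D\le0$ and the inequality holds.

Now let $b>0$. For fixed $M$, the locally uniform convergence in the definition of type gives, as $r\to\infty$,
\[
\frac{D+\delta Q(-Kr)}{s(r)}\longrightarrow(1-\varepsilon)\,\E_n[q(\eta)\one\{\eta\ne0\}\mid\mathcal G_{t-1}]-\delta\,bK^\beta .
\]
Write $\pi_0=\Pp_n(\theta_{i,t}=0\mid\mathcal G_{t-1})$. By \eqref{eq:Hn} and dominated convergence, as $M\to\infty$ the right side tends almost surely to
\[
(1-\varepsilon)\big\{\E_n[q(\theta_{i,t})\one\{\theta_{i,t}\ne0\}\mid\mathcal G_{t-1}]-bK^\beta\pi_0\big\}-\varepsilon\,bK^\beta .
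\]
By \eqref{eq:condfair}, the conditional expectation here is at most $-\ql(0)\pi_0$. Also $-\ql(0)=b\,\one\{\beta=0\}\le bK^\beta$. The last display is thus at most $-\varepsilon bK^\beta<0$, which proves \eqref{eq:irregular}.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:given}]
We proceed in four steps.

\medskip\noindent\emph{Step 1: mixing episodes over levels.}
For each $n$, choose $C_n\ge2$ such that
\begin{equation}\label{eq:Cn}
\nu_n\big(\|\bm z_{1:n}\|\ge1/n,\ r\notin[1/C_n,C_n]\big)\le1/n .
\end{equation}
This is possible because $\nu_n$ is finite away from the origin. Apply Lemma~\ref{lem:episode} with $\zeta_n=1/(nC_n^2)$, and call the resulting constants $M_n$ and $r_n$. Choose $v_0<v_1<\cdots$ such that, for all $n\ge1$,
\[
e^{v_{n-1}}\ge\max(2,r_n),\qquad\min(v_n-v_{n-1},\ v_{n+1}-v_n)\ge n\log(M_nC_n).
\]
Let $\psi_n(y)$ equal one at $\log y=v_n$, vanish for $\log y\notin(v_{n-1},v_{n+1})$, and be linear in $\log y$ on the two intervals in between. Then $\sum_n\psi_n\le1$. The sum vanishes on $(0,2]$ and equals one on $[e^{v_1},\infty)$, and at most two of its terms are nonzero at any point.

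Put $\phi_n(r)=\inf\{\psi_n(y):r/M_n\le y\le M_nr\}$. This function vanishes for $r\le r_n$. By the choice of the gaps,
\begin{equation}\label{eq:phi}
\phi_n(r)\ge\psi_n(u)-1/n\qquad\text{whenever }1/C_n\le r/u\le C_n .
\end{equation}

An episode consists of a label $(n,r)$ and variables $(\bm\theta,U_{1:n})$. It occupies $n-\tau+1$ consecutive times, with indices $\tau,\dots,n$ and values $\bm\xi_\tau,\dots,\bm\xi_n$. Define a measure $\Pi_0$ on episodes whose part with label $n$ is
\[
n^{-1}\phi_n(r)\,2r^{-3}\dd r\otimes m_n\Pp_n .
\]
Let $O_i(A)=\int\sum_{t=\tau}^n\one\{\xi_{i,t}\in A\}\,\dd\Pi_0$ be the occupation measure of coordinate $i$. By Lemma~\ref{lem:episode}(c),
\[
O_i(A)\le\int_A\sum_n\psi_n(|y|)\,\mu(\dd y)\le G(A\cap\{|y|>2\}).
\]
All the $O_i$ have the same total mass $T=\int(n-\tau+1)\,\dd\Pi_0$, and $T\le1/2$.

\medskip\noindent\emph{Step 2: the market and its margins.}
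A \emph{block} is either an episode or a single vector of $\R^p$, the latter occupying one time. Let $\Pi$ be the measure on blocks that equals $\Pi_0$ on episodes and
\[
(1-T)\bigotimes_{i=1}^p\frac{G-O_i}{1-T}
\]
on single vectors. Its total mass $\bar m$ lies in $[1/2,1]$, and the integral of the block length under $\Pi$ is one.

Concatenate independent blocks with law $\Pi/\bar m$, and let $(\bm Z_t)$ be the stationary version of the resulting regenerative sequence. A block starts at a given time with probability $\bar m$. Given this event, the block has law $\Pi/\bar m$ and is independent of the past. Summing over the possible starting times of the block that covers time zero, we find that $Z_{i,0}$ has law $O_i+(G-O_i)=G$. Set $R_{i,t}=Q_i(Z_{i,t})$. This market has margins $F_i$, and its standardization is $(\bm Z_t)$.

Let $S_t$ describe the block that covers time $t$, up to that time. For a single vector, $S_t$ is the vector itself. For an episode currently at index $j$, it is $(n,r,j,\bm\theta_{1:j},U_{1:j})$. Then $(S_t)$ is a stationary Markov chain, and $\bm Z_t$ is a function of $S_t$. The states at which a block ends form an atom, which is reached from every state and has finite mean return time. The chain is aperiodic because blocks of length one have positive probability. A stationary, aperiodic, Harris recurrent chain is absolutely regular \citep[Section~3.2]{bradley2005}, so the market is absolutely regular.

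\medskip\noindent\emph{Step 3: efficiency.}
Let $\mathcal F_t=\sigma(S_s,s\le t)$, and let $B_t\in\mathcal F_t$ be the event that a block ends at time $t$. Fix $i\le d$. Outside $B_t$, the current episode continues. Under $\Pi_0$ and given the label, $(\bm\theta,U_{1:n})$ has law $\Pp_n$. So Lemma~\ref{lem:episode}(a) gives $\E[R_{i,t+1}\mid\mathcal F_t]=0$ outside $B_t$.

On $B_t$, the next block is independent of $\mathcal F_t$, so $\E[R_{i,t+1}\mid\mathcal F_t]$ equals a constant $c_i$. Since $F_i$ has mean zero, $0=\E R_{i,t+1}=c_i\bar m$, and therefore $c_i=0$. As $\bm R_s$ is $\mathcal F_t$-measurable for $s\le t$, the market is efficient.

\medskip\noindent\emph{Step 4: the tail measure.}
Fix $h$, a compact set $A\subset(\R^p)^h\setminus\{\bm0\}$, and $\rho>0$. Let $A^\rho$ be the closed $\rho$-neighbourhood of $A$. Consider $n\ge h$ so large that $1/n\le\min\{\rho,\inf_{\bm z\in A}\|\bm z\|\}$. For $0\le j\le n-h$, let $E_{n,j}$ be the event that all of the following hold:
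\begin{itemize}
\item time $h$ is index $j+h$ of an episode with label $(n,r)$, where $1/C_n\le r/u\le C_n$;
\item this episode satisfies $r\bm\theta_{j+1:j+h}/u\in A$ and $\max_{t\geq\tau}\|\bm\xi_t-r\bm\theta_t\|\le\zeta_nr$;
\item the $h$ values of $\bm Z$ that precede the start of this episode have norm at most $\rho u$.
\end{itemize}
These events are disjoint. On each of them $\bm Z_{1:h}/u\in A^\rho$, because $\zeta_nr\le u/n\le\rho u$ and $\bm\theta_t=\bm0$ for $t<\tau$.

By regeneration, $\Pp(E_{n,j})$ is the product of two factors. The first is the probability $\varpi(u)$ of the third requirement, given that a block starts. It does not depend on $n$ or $j$, and it tends to one as $u\to\infty$. The second is the $\Pi_0$-measure of the episodes that meet the first two requirements; here the condition $\tau\le j+h$ is automatic, since $\bm0\notin A$.

By homogeneity, shift invariance and \eqref{eq:Cn}, the set of $(r,\bm\theta)$ with $r\bm\theta_{j+1:j+h}/u\in A$ and $1/C_n\le r/u\le C_n$ has measure at least $u^{-2}\{\nu_h(A)-1/n\}$ under $2r^{-3}\dd r\otimes H_n$. By Lemma~\ref{lem:episode}(b), the requirement on $\bm\xi$ removes at most $\zeta_n\int_{u/C_n}^\infty2r^{-3}\dd r=u^{-2}/n$. Together with \eqref{eq:phi}, this gives
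\[
u^2\,\Pp(\bm Z_{1:h}/u\in A^\rho)\ge\varpi(u)\sum_n\frac{n-h+1}{n}\,\{\psi_n(u)-1/n\}^+\{\nu_h(A)-2/n\}^+ ,
\]
where the sum is over the $n$ under consideration. For large $u$, at most two of the $\psi_n(u)$ are positive, they sum to one, and their indices tend to infinity with $u$. Hence
\begin{equation}\label{eq:lower}
\liminf_{u\to\infty}u^2\,\Pp(\bm Z_{1:h}/u\in A^\rho)\ge\nu_h(A).
\end{equation}

Finally, we use the exact margins to turn this lower bound into convergence. For $ux\geq\sqrt2$, the measure $u^2\Pp(\bm Z_{1:h}/u\in\cdot)$ gives mass exactly $2/x^2$ to each set $\{|z_{i,t}|>x\}$. These measures are therefore vaguely relatively compact on $(\R^p)^h\setminus\{\bm0\}$ as $u\to\infty$, and no mass escapes to infinity. Let $\nu'$ be a limit point. Letting $\rho\downarrow0$ in \eqref{eq:lower} gives $\nu'(A)\ge\nu_h(A)$ for all compact $A$, so $\nu'\ge\nu_h$. On the other hand,
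\[
\nu'(|z_{i,t}|>x)\le2/x^2=\nu_h(|z_{i,t}|>x).
\]
So $\nu'$ and $\nu_h$ agree on each of these sets, and the sets cover the space. Thus $\nu'=\nu_h$, and the market has tail measure $\nu$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:heavy}}\label{pf:heavy}

\propheavy*

\begin{proof}
Here $\ql=\qu=q$. Lemma~\ref{lem:avg}, with the point masses used above, shows that $\Delta(u)/s(u)\to\int fq(z_{i,h+1})\,\dd\nu$ for every continuous test function $f\ge0$. By linearity the same holds for signed $f$. Hence (i) and (iii) are equivalent.

By homogeneity, for every test function $f$,
\begin{equation}\label{eq:polar}
\int_{\bm z_0\ne\bm0}f(\bm z_{0:t-1})\,q(z_{i,t})\,\dd\nu=\nu(\|\bm z_0\|>1)\int_0^\infty\E[f(r\bm\Theta_{0:t-1})\,q(\Theta_{i,t})]\,2r^{\beta-3}\dd r .
\end{equation}
Taking $f=\one\{\|\bm z_0\|>1\}\,g(\bm z_{0:t-1}/\|\bm z_0\|)$ with $g$ bounded shows that (i) implies (ii).

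Conversely, (ii) makes \eqref{eq:polar} vanish for every test function. Write
\[
f(\bm z_{1:h})=\{f(\bm z_{1:h})-f(\bm0,\bm z_{2:h})\}\one\{\bm z_1\ne\bm0\}+f(\bm0,\bm z_{2:h}).
\]
By shift invariance and \eqref{eq:polar}, the first term contributes zero to \eqref{eq:fair}. The second term vanishes if $h=1$, and otherwise it is a test function of $h-1$ vectors. Induction on $h$ gives (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}\label{pf:free}

\thmfree*

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:given}, since every type occurs and a margin of type $(\alpha,a)$ has moment index $\alpha$.

For necessity, fix an asset with moment index $\alpha>1$, and put $\beta=2/\alpha$. Choose $u_*\ge2$ with $Q(-u_*)<0<Q(u_*)$. If $\E|R|^m<\infty$, then $u^{-2}|Q(\pm u)|^m\le\E|R|^m$ for $u\ge u_*$, so $s(u)=O(u^{2/m})$. Conversely, $s(u)=O(u^t)$ implies $\E|R|^m<\infty$ whenever $mt<2$. Hence
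\[
\limsup_{u\to\infty}\frac{\log s(u)}{\log u}=\beta .
\]
Since $s$ is nondecreasing, it follows that $\int_{u_*}^\infty s(u)u^{-t}\,\dd u/u$ is finite for $t>\beta$ and infinite for $t<\beta$.

For integers $k\ge u_*$, define
\[
w_k(u)=c_k\,u^{-\beta}\exp\{-|\log(u/L_k)|/k\},
\]
where $L_k>k^2$ and $c_k$ is chosen so that $\int_{u_*}^\infty s(u)w_k(u)\,\dd u/u=1$. This is possible by convergence at $t=\beta+1/k$. On $(0,L_k]$, the weight is proportional to $u^{-\beta+1/k}$. By divergence at $t=\beta-1/k$, we can take $L_k$ so large that
\begin{equation}\label{eq:small}
\int_{u_*}^{k^2}s(u)w_k(u)\,\frac{\dd u}{u}\le\frac1k .
\end{equation}
For all $v,y>0$, the weights satisfy
\begin{equation}\label{eq:ratio}
y^\beta e^{-|\log y|/k}\le\frac{w_k(v/y)}{w_k(v)}\le y^\beta e^{|\log y|/k}.
\end{equation}

The numbers $a^{(k)}=\int_{u_*}^\infty Q(v)w_k(v)\,\dd v/v$ lie in $[0,1]$. Pass to a subsequence along which $a^{(k)}\to a$, and put $W_k(\dd u)=\one\{u\ge k\}\,w_k(u)\,\dd u/u$. Fix $y>0$. For large $k$ we have $u_*\le ky\le k^2$, and
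\[
\int Q(\pm uy)\,W_k(\dd u)=\int_{ky}^\infty Q(\pm v)\,w_k(v/y)\,\frac{\dd v}{v}.
\]
On this range $Q(v)$ and $-Q(-v)$ are positive, with sum $s(v)$. By \eqref{eq:small} and \eqref{eq:ratio}, the integral tends to $ay^\beta$ for the plus sign and to $-(1-a)y^\beta$ for the minus sign. The same substitution gives $\int s(uy)\,W_k(\dd u)\le y^{\beta+1/k}$ for all $y\ge1$. Since $\beta<2$, both parts of \eqref{eq:W} hold. By Lemma~\ref{lem:avg}, the asset is $(\alpha,a)$-fair.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:range}}\label{pf:range}

\proprange*

We first construct tail measures with given responses.

\begin{lemma}\label{lem:pair}
Let $V$ and $V'$ satisfy $\kappa_\pm:=1-\E(V^\pm)^2-\E(V'^{\pm})^2\ge0$. Suppose that $\E\ql(V)\le0\le\E\qu(V)$, and likewise for $V'$. Then there is a balanced tail measure with $p=2$ under which asset~$1$ is $(\alpha,a)$-fair, and under which the responses of $Z_{1,1}$ to $Z_{2,0}$ and to $-Z_{2,0}$ are $V$ and $V'$.
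\end{lemma}

\begin{proof}
Give $r$ the measure $2r^{-3}\dd r$. Consider the four configurations
\[
(z_{2,0},z_{1,1})=(r,rV),\qquad(z_{2,0},z_{1,1})=(-r,rV'),\qquad z_{1,0}=r,\qquad z_{1,0}=-r,
\]
with all other entries zero, and with weights $1$, $1$, $\kappa_+$ and $\kappa_-$. Let $\nu$ be the sum of their image measures over all time shifts. Then $\nu$ is a balanced tail measure with the stated responses.

Consider the left side of \eqref{eq:fair}. The configurations with the signal at time $h$ contribute nonnegative multiples of $\E\ql(V)$ and $\E\ql(V')$. Every other configuration with $\bm z_{1:h}\ne\bm0$ has $z_{1,h+1}=0$, and $\ql(0)\le0$. The right side is symmetric.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
In an efficient market, apply \eqref{eq:fair} with $h=1$ and $f=\one\{\pm z_{k,1}>1\}$. This gives $\E\ql(V)\le0\le\E\qu(V)$, and \eqref{eq:V} gives the remaining constraints. Conversely, Lemma~\ref{lem:pair} with $V'=0$ and Theorem~\ref{thm:given} realize every such $V$. This proves the formula for $\mathcal L$. The set $\mathcal L$ is an interval, because the constraints are linear in the law of $V$.

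If $a=1$, the constraints reduce to $V\le0$ and $\E V^2\le1$, so $\mathcal L=[-1,0]$. The case $a=0$ is symmetric.

Let $a=1/2$, so that $\mathcal L$ is symmetric about zero. If $\alpha=\infty$, the constraints include $\Pp(V>0)\le1/2$. The Cauchy--Schwarz inequality then gives $\E V\le1/\sqrt2$. Equality holds when $V$ equals $\sqrt2$ or $0$ with equal probabilities.

Now let $\alpha<\infty$, and put $m=\E(V^+)^\beta=\E(V^-)^\beta$. We may assume $m>0$, and we define $\pi$ by $m=\pi^{1-\beta/2}$. H\"older's inequality and $\E(V^\pm)^2\le1$ give $\Pp(V^\pm>0)\ge\pi$. Hence $\pi\le1/2$ and $\Pp(V^\pm>0)\le1-\pi$. For $\beta\le1$, H\"older's inequality also gives
\[
m\le(\E V^\pm)^\beta(1-\pi)^{1-\beta},\qquad\E V^\pm\le m^{1/(2-\beta)} .
\]
For $\beta\ge1$, it gives the same two inequalities reversed. In either case, both $\E V^+$ and $\E V^-$ lie between the numbers
\[
m^{1/(2-\beta)}=\sqrt\pi\qquad\text{and}\qquad m^{1/\beta}(1-\pi)^{1-1/\beta}=\sqrt\pi\Big(\frac{\pi}{1-\pi}\Big)^{\alpha/2-1}.
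\]
Therefore $|\E V|\le\bar\lambda(\alpha)$.

To attain the bound, let $\pi$ be a maximizer in \eqref{eq:lambdabar}. Take $V=\pi^{-1/2}$ with probability $\pi$, and $V=-\pi^{(\alpha-1)/2}(1-\pi)^{-\alpha/2}$ otherwise. Then $\E(V^\pm)^\beta=\pi^{1-\beta/2}$ and $\E(V^+)^2=1$. Also $\E(V^-)^2=\{\pi/(1-\pi)\}^{\alpha-1}\le1$. The means $\E V^+$ and $\E V^-$ are the two numbers displayed above, so $|\E V|=\bar\lambda(\alpha)$.

It remains to decide when $\mathcal L=\{0\}$. This holds for $(\alpha,a)=(2,1/2)$, since then $q(y)=y/2$. It fails if $ab=0$, as shown above. If $ab>0$ and $\alpha=\infty$, a Bernoulli variable $V$ with mean $b$ is admissible, so it fails again. Finally, let $ab>0$ and $\alpha<\infty$. For $\pi\in(0,1)$, choose $x,y\in(0,1]$ with $a\pi x^\beta=b(1-\pi)y^\beta$. The variable equal to $x$ with probability $\pi$, and to $-y$ otherwise, is admissible. It has mean zero only if $a/b=\{\pi/(1-\pi)\}^{\beta-1}$. This holds for all $\pi$ only if $\beta=1$ and $a=b$.
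\end{proof}

\subsection{Proof of Proposition~\ref{prop:chi}}\label{pf:chi}

\propchi*

\begin{proof}
It suffices to prove the first inequality, since the second follows on replacing $X$ by $-X$. We may assume that $\chi_{++}$ and $\chi_{--}$ are positive. Fix $0<c<\chi_{++}$ and $0<c'<\chi_{--}$. For all large $v$,
\[
\Pp(X>v,\ Y>v)\ge cv^{-2},\qquad\Pp(X<-v,\ Y<-v)\ge c'v^{-2}.
\]
Put $\kappa=\{(1-c')/(1-c)\}^{1/2}$, and let $u$ be large. We claim that, for every real $v$,
\begin{align}
\Pp(X>u,\ Y>v)&\ge c\,\Pp\{Y>\max(u,v)\},\label{eq:gain}\\
\Pp(X>u,\ Y\le u,\ Y<-v)&\le(1-c')\,\Pp\{Y<-\max(\kappa u,v)\}.\label{eq:loss}
\end{align}
For \eqref{eq:gain}, the event on the left contains the event that both $X$ and $Y$ exceed $\max(u,v)$. For \eqref{eq:loss} with $v\le\kappa u$, the left side is at most $(1-c)u^{-2}=(1-c')(\kappa u)^{-2}$. For $v>\kappa u$, it is at most $\Pp(Y<-v)-\Pp(X<-v,\ Y<-v)\le(1-c')v^{-2}$.

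Let $R=Q(Y)$ be the return, and put $J_\pm(u)=\E[\pm R\mid\pm Y>u]$. These quantities are finite and positive for large $u$. The gain $R^+$ is a nondecreasing function of $Y$. The loss $R^-$ is a nonincreasing function of $Y$ that vanishes for $Y>u$. Efficiency gives $\E[R\,\one\{X>u\}]=0$. Hence \eqref{eq:gain} and \eqref{eq:loss} yield
\[
c\,u^{-2}J_+(u)\le\E[R^+\one\{X>u\}]=\E[R^-\one\{X>u\}]\le(1-c)\,u^{-2}J_-(\kappa u).
\]
Apply the same argument to $(-X,-Y,-R)$ at level $\kappa u$. This exchanges $c$ with $c'$ and replaces $\kappa$ by $1/\kappa$, so that
\[
c'J_-(\kappa u)\le(1-c')J_+(u).
\]
Multiplying the two inequalities gives $cc'\le(1-c)(1-c')$, that is, $c+c'\le1$. Now let $c\uparrow\chi_{++}$ and $c'\uparrow\chi_{--}$.

For the converse, put $b=\max(\chi_{++},\chi_{-+})$ and $a=1-b$. By assumption, $a\ge\max(\chi_{+-},\chi_{--})$. Let $V$ and $V'$ take values in $\{-1,0,1\}$, with
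\[
\Pp(V=\pm1)=\chi_{+\pm},\qquad\Pp(V'=\pm1)=\chi_{-\pm}.
\]
These laws exist because the rows sum to at most one. The constants $\kappa_\pm$ of Lemma~\ref{lem:pair} are nonnegative because the columns sum to at most one. Each of $V$ and $V'$ is positive with probability at most $b$ and negative with probability at most $a$. So Lemma~\ref{lem:pair} applies with type $(\infty,a)$. Theorem~\ref{thm:given} then provides an efficient market with the given four coefficients.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Basrak and Segers(2009)]{basrak2009}
Basrak, B. and Segers, J. (2009). Regularly varying multivariate time series. \emph{Stochastic Processes and their Applications}, 119:1055--1080.

\bibitem[Bingham et~al.(1987)]{bingham1987}
Bingham, N.~H., Goldie, C.~M., and Teugels, J.~L. (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Bradley(2005)]{bradley2005}
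Bradley, R.~C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probability Surveys}, 2:107--144.

\bibitem[Cai et~al.(2015)]{cai2015}
Cai, J.-J., Einmahl, J.~H.~J., de~Haan, L., and Zhou, C. (2015). Estimation of the marginal expected shortfall: the mean when a related variable is extreme. \emph{Journal of the Royal Statistical Society, Series B}, 77:417--442.

\bibitem[Cherubini et~al.(2011)]{cherubini2011}
Cherubini, U., Mulinacci, S., and Romagnoli, S. (2011). A copula-based model of speculative price dynamics in discrete time. \emph{Journal of Multivariate Analysis}, 102:1047--1063.

\bibitem[Christoffersen and Diebold(2006)]{christoffersen2006}
Christoffersen, P.~F. and Diebold, F.~X. (2006). Financial asset returns, direction-of-change forecasting, and volatility dynamics. \emph{Management Science}, 52:1273--1287.

\bibitem[Das and Liu(2026)]{das2026}
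Das, B. and Liu, X. (2026). Measuring extreme tail association. arXiv:2603.13614.

\bibitem[Davis et~al.(2018)]{davis2018}
Davis, R.~A., Drees, H., Segers, J., and Warcho{\l}, M. (2018). Inference on the tail process with application to financial time series modeling. \emph{Journal of Econometrics}, 205:508--525.

\bibitem[Davis and Mikosch(2009)]{davis2009}
Davis, R.~A. and Mikosch, T. (2009). The extremogram: a correlogram for extreme events. \emph{Bernoulli}, 15:977--1009.

\bibitem[Dombry et~al.(2018)]{dombry2018}
Dombry, C., Hashorva, E., and Soulier, P. (2018). Tail measure and spectral tail process of regularly varying time series. \emph{Annals of Applied Probability}, 28:3884--3921.

\bibitem[Embrechts et~al.(2016)]{embrechts2016}
Embrechts, P., Hofert, M., and Wang, R. (2016). Bernoulli and tail-dependence compatibility. \emph{Annals of Applied Probability}, 26:1636--1658.

\bibitem[Fama(1970)]{fama1970}
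Fama, E.~F. (1970). Efficient capital markets: a review of theory and empirical work. \emph{Journal of Finance}, 25:383--417.

\bibitem[Garcin and Nicolas(2026)]{garcin2026}
Garcin, M. and Nicolas, M.~L.~D. (2026). Directional dependence of extreme events. arXiv:2604.03215.

\bibitem[Han et~al.(2016)]{han2016}
Han, H., Linton, O., Oka, T., and Whang, Y.-J. (2016). The cross-quantilogram: measuring quantile dependence and testing directional predictability between time series. \emph{Journal of Econometrics}, 193:251--270.

\bibitem[Jan{\ss}en(2019)]{janssen2019}
Jan{\ss}en, A. (2019). Spectral tail processes and max-stable approximations of multivariate regularly varying time series. \emph{Stochastic Processes and their Applications}, 129:1993--2009.

\bibitem[Jiang et~al.(2024)]{jiang2024}
Jiang, J., Richards, J., Huser, R., and Bolin, D. (2024). The Efficient Tail Hypothesis: an extreme value perspective on market efficiency. arXiv:2408.06661.

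\bibitem[Patterson(1976)]{patterson1976}
Patterson, S.~J. (1976). The limit set of a Fuchsian group. \emph{Acta Mathematica}, 136:241--273.

\bibitem[Samuelson(1965)]{samuelson1965}
Samuelson, P.~A. (1965). Proof that properly anticipated prices fluctuate randomly. \emph{Industrial Management Review}, 6:41--49.

\bibitem[Strassen(1965)]{strassen1965}
Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics}, 36:423--439.

\end{thebibliography}

\end{document}
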